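# The Price of Skipping Sub-functions in Deterministic Incremental Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lagrangian decomposition leads to minimizing a sum of non-smooth convex sub-functions. Incremental bundle methods save time by leaving some of them unevaluated at each iteration. We ask how many additional iterations this costs, and whether a clever choice of what to skip can lower the cost. We answer for deterministic black-box methods, in the worst case over Lipschitz sub-functions in high dimension.

Suppose that $n$ sub-functions have the same Lipschitz bound $L/n$ and that a minimizer lies within distance $R$. At each iteration at most $b$ sub-functions, chosen adaptively, are evaluated, each at its own trial point. Then the best error after $T$ iterations is $LR/\sqrt{T-\kappa\ln T+O(1)}$, where $\kappa$ is an explicit function of $b/n$, equal to $(n^2-1)/12$ when $b=1$. Round robin achieves this error, and no adaptive rule saves more than $O(n^2/b^2)$ iterations over it, whatever the horizon. When $b$ divides $n$, one trial point per iteration suffices. For arbitrary Lipschitz bounds, we determine the linear and logarithmic terms for every periodic skipping pattern.

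**Keywords:** Non-smooth optimization, Incremental methods, Bundle methods, Oracle complexity, Price decomposition

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^N} f(x),\qquad f=f^1+\dots+f^n, \tag{1}$$

where each $f^i$ is convex, $L_i$-Lipschitz and known only through an oracle. We write $L=\sum_iL_i$ and assume that $f$ has a minimizer of norm at most $R$. When the oracles are expensive, it is tempting to call only some of them before moving to a new point. Emiel and Sagastizábal [1] built bundle methods on this idea and reported a 25% saving in computing time on a generation planning problem. They also suggested that a better selection of the skipped sub-functions might save more.

An iteration that skips evaluations is cheaper, but it brings less information. *How many extra iterations are needed to make up for it?*

Without skipping, the best possible error after $T$ iterations in high dimension is exactly $LR/\sqrt{T+1}$ [2]; see [3] for a description of all the fixed-step methods attaining it. Results with skipping are much less precise. The classical bound for the cyclic incremental subgradient method has order $LR\sqrt{n/T}$ after $T$ single evaluations, so it credits a whole cycle with the progress of one full iteration [4, 5]. Last-iterate bounds are given in [6]. Incremental bundle and cutting-plane methods are further developed in [7, 8]. On the negative side, [9] shows that deterministic methods need $\Omega(nLR/\varepsilon)$ evaluations to reach accuracy $\varepsilon$, even with proximal oracles. Estimates that hold up to constant factors cannot settle our question, whose answer turns out to lie in a second-order term.

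Our main result concerns deterministic methods in high dimension, with equal bounds $L_i=L/n$. At most $b$ sub-functions are evaluated per iteration, possibly at different points. The best error is then

$$\frac{LR}{\sqrt{T-\kappa\ln T+O(1)}},\qquad \kappa=\frac12\sum_{1\le l<n/b} l\Big(1-\frac{lb}{n}\Big). \tag{2}$$

Thus skipping costs $\kappa\ln T$ iterations, up to a bounded amount. The lower bound allows the evaluated subset to depend on all past oracle answers, while the upper bound uses round robin. The logarithm is specific to deterministic guarantees: with independent random sampling, the usual analysis of the averaged stochastic subgradient method gives $LR/\sqrt{T+1}$ in expectation.

Section 2 describes the setting. Sections 3 and 4 give two tools, one for building methods and one for building difficult instances. Section 5 proves (2), with a remainder that is uniform in $n$ and $b$. Section 6 treats arbitrary Lipschitz bounds and periodic patterns. Section 7 returns to the schemes of [1].

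## 2 Motivation: skipping subproblems in price decomposition

In price decomposition, $x$ is a vector of prices for the coupling constraints, and evaluating $f^i$ means optimizing one production unit at those prices. In the experiments of [1], the nuclear plants account for most of the computing time. They are divided into three groups and, after 20 full iterations, one group is left out at each iteration. There is a price for each node of a scenario tree with about 20,000 nodes, which motivates a high-dimensional model.

An *instance* consists of functions as in (1), together with a selection of their subgradients. A *method* is deterministic and knows $T$, $R$ and the bounds $L_i>0$. At iteration $t=1,\dots,T$ it chooses an allowed set $S_t\subset\{1,\dots,n\}$ and trial points $x_{it}$, $i\in S_t$. It then receives the value and a subgradient of $f^i$ at $x_{it}$ for each $i\in S_t$. After iteration $T$ it returns a point $\bar x$. All choices may depend on earlier answers, and computation is free. This covers bundle methods that replace skipped evaluations by cutting-plane models.

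The points $x_{it}$ of one iteration may differ, so each unit may be sent its own prices. Lower bounds remain valid if a common point is imposed, as in [1]. Upper bounds under that restriction are given in Theorem 1 and Corollary 1.

We fix a dimension $N\ge(n+1)(T+1)$; only the lower bounds on the error need this. Given the allowed sets, let $\mathcal E$ be the infimum over methods of the supremum over instances of $f(\bar x)-f^{opt}$. We define the *worth* of the $T$ iterations as

$$W:=(LR/\mathcal E)^2. \tag{3}$$

Full evaluation gives $W=T+1$, so $T+1-W$ is the number of iterations lost by skipping. Returning $\bar x=0$ shows that $W\ge1$.

Throughout, $\pi_i:=L_i/L$ and $M:=T+1$. Since the output is judged on all sub-functions, we put $S_M:=\{1,\dots,n\}$. For any array, $\Delta z_{it}:=z_{i,t+1}-z_{it}$.

## 3 Estimating the missing subgradients

Our method is a form of dual averaging [10]. Its coefficients are the multipliers of its own convergence proof, an idea taken from performance estimation [2, 11]. It uses auxiliary vectors with zero weighted sum, like the multipliers of progressive hedging [12].

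A *system of weights* for $S_1,\dots,S_T$ consists of real numbers $\tau_t,\lambda_{it},\gamma_{it}$, for $t\le M$. The numbers $\lambda_{it}$ and $\gamma_{it}$ are either both positive or both zero. They are zero if $i\notin S_t$, and positive if $t=M$. Put

$$d_{it}:=\sum_{s\le t}(\lambda_{is}-\tau_s),\qquad \Gamma_{it}:=\sum_{t<s\le M}\gamma_{is}.$$

The *lead* $d_{it}$ measures how far sub-function $i$ is ahead of a common clock. The system is *admissible* if $d_{iM}=0$ for all $i$ and, with $0/0=0$,

$$\sum_i\pi_i\Big(\frac{\lambda_{it}^2}{\gamma_{it}}+\frac{d_{it}^2}{\Gamma_{it}}\Big)\le1\qquad(1\le t\le M). \tag{4}$$

In that case $\Lambda:=\sum_t\tau_t$ equals $\sum_t\lambda_{it}$ for every $i$. We set $\Gamma:=\sum_i\pi_i\Gamma_{i0}$ and $h:=R/\sqrt\Gamma$.

Let $g_{is}$ be the subgradient returned at $x_{is}$, divided by $L_i$. For $0\le t\le T$, $x\in\mathbb R^N$ and $y=(y_1,\dots,y_n)\in(\mathbb R^N)^n$, define

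$$\Psi_t(x,y):=\sum_{s\le t}\sum_i\pi_i\Big[\lambda_{is}\langle g_{is}-y_i,x_{is}-x\rangle-\frac h2\gamma_{is}|g_{is}|^2\Big]-\frac h2\sum_i\pi_i\Gamma_{it}|y_i|^2-\frac{|x|^2}{2h},$$

omitting terms with zero weights. Let $Y:=\{y:\sum_i\pi_iy_i=0\}$.

**Algorithm 1.** *For $t=1,\dots,M$:*

1. ***Prediction:*** *let $(\hat x,\hat y)$ maximize $\Psi_{t-1}$ on $\mathbb R^N\times Y$.*
2. ***Trial points:*** *for each $i$ with $\lambda_{it}>0$, set $x_{it}=\hat x+h(\gamma_{it}/\lambda_{it})\hat y_i$.*
3. ***Oracle:*** *if $t\le T$, evaluate these sub-functions at their trial points.*

*Return $\bar x=\Lambda^{-1}\sum_{t\le M}\lambda_{1t}x_{1t}$.*

A maximizer of $\Psi_t$ satisfies

$$\hat x=-h\sum_i\pi_i\Big(\sum_{s\le t}\lambda_{is}g_{is}-d_{it}\hat y_i\Big),\qquad h\Gamma_{it}\hat y_i=d_{it}\hat x-\sum_{s\le t}\lambda_{is}x_{is}+c,$$

where the vector $c$ is determined by $\hat y\in Y$. Hence, when sub-function $i$ lags behind, $\hat y_i$ stands in for its missing subgradients. An iteration needs $O(nN)$ operations and storage.

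**Proposition 1.** *For admissible weights, Algorithm 1 is well defined and $f(\bar x)-f^{opt}\le LR\sqrt\Gamma/\Lambda$. In particular, $W\ge\Lambda^2/\Gamma\ge2\Lambda-\Gamma$.*

*Proof.* We first show by induction that $\Psi_t\le0$ on $\mathbb R^N\times Y$. This is clear for $t=0$. Suppose it holds for $t-1$. A quadratic function bounded above on a subspace attains its maximum there, so $(\hat x,\hat y)$ exists. Write $x=\hat x+u$ and $y=\hat y+\eta$, with $\eta\in Y$. By stationarity, and because $\sum_i\pi_i\eta_i=0$,

$$\Psi_{t-1}(x,y)=\Psi_{t-1}(\hat x,\hat y)+\sum_i\pi_i\Big[d_{i,t-1}\langle\eta_i,u\rangle-\frac h2\Gamma_{i,t-1}|\eta_i|^2\Big]-\frac{|u|^2}{2h}.$$

With $w_i=g_{it}-\hat y_i$, the choice of trial points gives

$$(\Psi_t-\Psi_{t-1})(x,y)=\sum_i\pi_i\Big[\lambda_{it}\langle\eta_i-w_i,u\rangle-\frac h2\gamma_{it}\big(|w_i|^2-|\eta_i|^2\big)\Big].$$

Add these identities and use $d_{i,t-1}+\lambda_{it}=d_{it}+\tau_t$. The term in $\tau_t$ vanishes on $Y$, so

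$$\Psi_t(x,y)\le\sum_i\pi_i\Big[d_{it}\langle\eta_i,u\rangle-\frac h2\Gamma_{it}|\eta_i|^2-\lambda_{it}\langle w_i,u\rangle-\frac h2\gamma_{it}|w_i|^2\Big]-\frac{|u|^2}{2h}.$$

Each bracket is at most $(d_{it}^2/\Gamma_{it}+\lambda_{it}^2/\gamma_{it})|u|^2/(2h)$. Thus (4) completes the induction.

Now let $(\hat x,\hat y)$ be the maximizer of $\Psi_T$ used at $t=M$, and put $\bar x_i=\Lambda^{-1}\sum_{t\le M}\lambda_{it}x_{it}$. We have $\nabla_{y_i}\Psi_T(\hat x,\hat y)=-\pi_i\Lambda(\bar x_i-\hat x)$. Stationarity on $Y$ therefore forces $\bar x_i=\bar x$ for all $i$. Consequently, $(\hat x,\hat y)$ is an unconstrained stationary point of

$$\tilde\Psi(x,y):=\Psi_T(x,y)+\Lambda\Big\langle\sum_i\pi_iy_i,\bar x-x\Big\rangle.$$

The quadratic part of $\tilde\Psi$ is

$$-\sum_i\pi_i\Big[\lambda_{iM}\langle y_i,x\rangle+\frac h2\gamma_{iM}|y_i|^2\Big]-\frac{|x|^2}{2h},$$

which is nonpositive by (4) at $t=M$. Hence $\tilde\Psi\le\Psi_T(\hat x,\hat y)\le0$ everywhere.

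Take a minimizer $x^*$ with $|x^*|\le R$, and take $y_i\in\partial f^i(\bar x)/L_i$. By convexity, $(f^i(\bar x)-f^i(x^*))/L_i$ is at most $\langle y_i,\bar x-x^*\rangle$. Passing through an evaluated point $x_{is}$, it is also at most

$$\langle y_i,\bar x-x^*\rangle+\langle g_{is}-y_i,x_{is}-x^*\rangle.$$

Sum these bounds with weights $\pi_i\lambda_{iM}$ and $\pi_i\lambda_{is}$, respectively. Since $|g_{is}|,|y_i|\le1$,

$$\frac\Lambda L\big(f(\bar x)-f^{opt}\big)\le\tilde\Psi(x^*,y)+\frac h2\Gamma+\frac{R^2}{2h}\le R\sqrt\Gamma.\qquad\square$$

## 4 Hiding the gap in the skipped sub-functions

We use a resisting oracle [13] with truncated maxima of linear functions, as in [2]. Following an idea of [9], a sub-function is specified only as far as its evaluations require.

A *plan* for $S_1,\dots,S_T$ consists of numbers $p_t>0$ and $z_{it}$, for $t\le M$, such that

$$\sum_i\pi_iz_{it}=1\quad\text{for all }t,\qquad\sum_{s<t}\frac{(\Delta z_{is})^2}{p_s}+\frac{z_{it}^2}{p_t}\le1\quad\text{for all }t\text{ and }i\in S_t. \tag{5}$$

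One may read $\pi_iz_{it}$ as the share of the optimality gap carried by $f^i$ at time $t$. The oracle gains by moving the gap away from the sub-functions being evaluated, but each move uses up part of their Lipschitz bounds.

**Proposition 2.** *Suppose that every allowed sequence $S_1,\dots,S_T$ has a plan, with the same $p$ for all sequences. Suppose also that, whenever $t\le T$ and $i\in S_t$, the numbers $z_{i1},\dots,z_{it}$ are determined by $S_1,\dots,S_t$. Then $W\le\sum_{t\le M}p_t$.*

*Proof.* Let $\alpha=R/\sqrt{\sum_tp_t}$. For orthonormal vectors $e_1,\dots,e_M$, put

$$a_{it}=\frac{z_{it}}{\sqrt{p_t}}e_t-\sum_{s<t}\frac{\Delta z_{is}}{\sqrt{p_s}}e_s,\qquad f^i(x)=L_i\max\Big\{-\alpha z_{i1},\ \max_{t\le M:\,i\in S_t}\langle a_{it},x\rangle\Big\}.$$

By (5), $f^i$ is $L_i$-Lipschitz. The point $x^*=-\alpha\sum_t\sqrt{p_t}\,e_t$ has norm $R$ and satisfies $\langle a_{it},x^*\rangle=-\alpha z_{i1}$. It therefore minimizes every $f^i$, and $f^{opt}=-\alpha L$. Order the pieces of $f^i$ with the constant first, then by increasing $t$. The oracle returns the gradient of the first active piece.

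Given a method, we construct such an instance during the run. Once the method has chosen $S_t$ and its trial points, choose $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and to all trial points so far. For $i\in S_t$, the constant piece and the pieces with index at most $t$ are now known. Answer using these pieces. At the end, choose $e_M$ in the same way, and also orthogonal to $\bar x$. The bound on $N$ permits these choices.

The point $x_{it}$ is orthogonal to $e_t,\dots,e_M$. Hence $\langle a_{it'},x_{it}\rangle=\langle a_{it},x_{it}\rangle$ for all $t'>t$, and the answers agree with the final instance. Since $\sum_i\pi_i\Delta z_{is}=0$,

$$f(\bar x)\ge\sum_iL_i\langle a_{iM},\bar x\rangle=\frac{L}{\sqrt{p_M}}\langle e_M,\bar x\rangle=0.$$

The error is thus at least $\alpha L$. $\square$

The plans we need have nearly constant shares. The next lemma reduces (5) to a simpler condition for such plans.

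**Lemma 1.** *For each finite set $\mathcal M$ of positive numbers there is $C_0\ge1$ with the following property. Let $m_t,\mu_i\in\mathcal M$ satisfy $\mu_i\le m_t$ for $t\le T$ and $i\in S_t$. Let $H\ge1$ and $|\nu_t|\le H$, and set*

$$\sigma=\sum_i\pi_i\mu_i,\qquad k_t=M-t+C_0H.$$

*Given numbers $\xi_{it}$, put $Q_{it}=\sum_{s<t}(\Delta\xi_{is})^2/m_s^2$. Assume that, for all $i$ and $t\le M$,*

$$\sum_j\pi_j\xi_{jt}=0,\qquad|\xi_{it}|\le H/k_t,\qquad Q_{it}\le H/k_t, \tag{6}$$

*and that*

$$\mu_i^2Q_{it}+2\mu_i\xi_{it}\le\frac{\nu_t}{k_t}+\frac{H^2}{k_t^2}\qquad\text{whenever }t\le T,\ i\in S_t,\ \mu_i=m_t. \tag{7}$$

*Then $z_{it}=(\mu_i+\xi_{it})/\sigma$ is part of a plan whose $p$ does not depend on $\xi$ or on the sets $S_t$, and*

$$\sigma^2\sum_{t\le M}p_t\le\sum_{t\le T}\Big(m_t^2+\frac{\nu_t}{k_t}\Big)+H+C_0.$$

*Proof.* Take $p_t=P_t/\sigma^2$, where $P_M=C_0$ and

$$P_t=m_t^2+\nu_t/k_t+C_0H^2/k_t^2\qquad(t\le T).$$

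The bound on the sum follows from

$$\sum_{s<t}k_s^{-2}\le1/k_t. \tag{8}$$

Fix $t$ and $i\in S_t$, and let $\epsilon=H/k_t\le1/C_0$. Once $C_0$ is large, the constants in the following estimates depend only on $\mathcal M$. For $s\le\min(t,T)$ we have $P_s\ge m_s^2-\epsilon>0$. Therefore

$$Q':=\sum_{s<t}(\Delta\xi_{is})^2/P_s\le Q_{it}+O(\epsilon^2)<1,$$

and

$$\frac{(\mu_i+\xi_{it})^2}{1-Q'}\le\mu_i^2+2\mu_i\xi_{it}+\mu_i^2Q_{it}+O(\epsilon^2).$$

Condition (5) asks that the left side be at most $P_t$. There are three cases.

- If $t\le T$ and $\mu_i=m_t$, the right side is at most $m_t^2+\nu_t/k_t+O(\epsilon^2)$, by (7).
- If $t\le T$ and $\mu_i<m_t$, it is $\mu_i^2+O(\epsilon)$, which is at most $m_t^2-\epsilon$ for large $C_0$.
- If $t=M$, it is $O(1)$.

In each case it is at most $P_t$ when $C_0$ is large enough. $\square$

## 5 Adaptive selection of the sub-functions

In this section $L_i=L/n$, and every set $S_t$ with at most $b$ elements is allowed, where $1\le b\le n$. Let $G:=\lceil n/b\rceil$ and let $\kappa$ be as in (2), so that $\kappa\le G^2/4$.

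*Round robin* keeps the indices in a queue. At each iteration it evaluates the first $b$ and moves them, in order, to the back.

**Theorem 1.** *For equal Lipschitz bounds and at most $b$ adaptively chosen evaluations per iteration,*

$$W=T-\kappa\ln\big(1+T/G^2\big)+O(G^2), \tag{9}$$

*with an absolute constant in the remainder. The same formula holds if the sets are fixed by round robin. If $b$ divides $n$, then $\kappa=(G^2-1)/12$ and (9) also holds with one common trial point per iteration.*

Both halves of the proof rest on the vector $\omega\in\mathbb R^n$ with entries

$$\omega_j:=\frac12\sum_{l=1}^{G-1}\big(\mathbf 1[j>lb]-\mathbf 1[j\le n-lb]\big)=\frac12\Big(\Big\lceil\frac jb\Big\rceil-\Big\lceil\frac{n+1-j}b\Big\rceil\Big).$$

These entries sum to zero and satisfy $|\omega_j|\le(G-1)/2$ and $\omega_{j+b}=\omega_j+1$. Moreover, $\omega_j\le0$ for $j\le b$, and $\omega_j\ge0$ for $j>n-b$.

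**Lemma 2.** *We have $|\omega|^2=n\kappa$. If $A_l,B_l\subset\{1,\dots,n\}$ each have $n-lb$ elements, then $v=\frac12\sum_{l=1}^{G-1}(\mathbf 1_{A_l}-\mathbf 1_{B_l})$ satisfies $|v|^2\le n\kappa$.*

*Proof.* By the first expression for $\omega$,

$$|\omega|^2=\frac12\sum_l\sum_{j\le n-lb}(\omega_{j+lb}-\omega_j)=\frac12\sum_ll(n-lb)=n\kappa.$$

Relabel the indices so that $v$ is nondecreasing. Then

$$|v|^2=\frac12\sum_l\Big(\sum_{j\in A_l}v_j-\sum_{j\in B_l}v_j\Big)\le\frac12\sum_l\Big(\sum_{j>lb}v_j-\sum_{j\le n-lb}v_j\Big)=\langle\omega,v\rangle\le|\omega||v|.\qquad\square$$

### 5.1 What round robin achieves

**Proposition 3.** *For round robin, $W\ge T-\kappa\ln(1+T/G^2)-19G^2$.*

*Proof.* Since $W\ge1$, we may assume $T\ge G$. Take $\tau_t=1$ for $t\le T$. Set $d_{it}=-t$ before the first evaluation of $i$. From that evaluation on, set $d_{it}=\omega_j$, where $j$ is the position of $i$ in the queue after iteration $t$. This determines $\lambda_{it}=1+d_{it}-d_{i,t-1}$.

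The properties of $\omega$ give $\lambda_{it}=0$ for $i\notin S_t$, and $1\le\lambda_{it}\le3G/2$ for $i\in S_t$. The load $\frac1n\sum_i\lambda_{it}$ is therefore at most $3$. For $t\ge G$ the leads are a permutation of $\omega$. Hence their mean square is $\kappa$, and the load equals $1$ for $t>G$.

Complete the system with

$$\tau_M=G,\qquad\lambda_{iM}=G-d_{iT},\qquad\gamma_{iM}=3G^2,$$

$$\gamma_{it}=6\lambda_{it}\quad(t\le G),\qquad\gamma_{it}=\Big(1+\frac{\kappa}{T-t+G^2}\Big)\lambda_{it}\quad(G<t\le T).$$

Then $d_{iM}=0$ and, for $t\le T$,

$$\Gamma_{it}\ge3G^2+(T-t)+d_{iT}-d_{it}\ge T-t+2G^2.$$

We check (4). For $t\le G$, its left side is at most $3/6+G^2/(2G^2)=1$. For $G<t\le T$, writing $k=T-t+G^2$, it is at most

$$\frac{k}{k+\kappa}+\frac{\kappa}{k+G^2}\le1.$$

For $t=M$, it equals $(G^2+\kappa)/(3G^2)\le1$.

Finally, $\Lambda=T+G$ and

$$\Gamma\le T+17G+3G^2+\kappa\big(G^{-2}+\ln(1+T/G^2)\big).$$

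The result follows from $W\ge2\Lambda-\Gamma$. $\square$

### 5.2 What no selection rule can avoid

**Proposition 4.** *With adaptive selection, $W\le T-\kappa\ln(1+T/G^2)+O(G^2)$, with an absolute constant.*

*Proof.* Let $I\subset\mathbb Z$ be an interval of $l$ consecutive integers, $1\le l<G$. At least $n-lb$ sub-functions are skipped at every iteration in $I\cap[1,T]$. Let $A_I$ consist of the $n-lb$ smallest such indices, and define

$$\psi_{it}:=\tfrac12\,\#\{I:\ t\in I,\ i\in A_I\},\qquad v_{it}:=\Delta\psi_{it}.$$

Clearly $0\le\psi_{it}\le G^2/4$, and $\psi_{it}=0$ if $t\le T$ and $i\in S_t$. Each $t$ belongs to $l$ intervals of length $l$, so $\frac1n\sum_i\psi_{it}=\kappa$. Only the intervals starting at $t+1$ or ending at $t$ contribute to $v_{it}$. Thus $|v_{it}|\le G/2$ and, by Lemma 2,

$$\frac1n\sum_iv_{it}^2\le\kappa. \tag{10}$$

We apply Lemma 1 with $\mathcal M=\{1\}$, $H=4G^2$, $\nu_t=-\kappa$ and

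$$\xi_{it}:=\frac{\psi_{it}-\kappa}{k_t}-\frac{E_{it}-\bar E_t}2,\qquad E_{it}:=\sum_{1\le s\le t-G}\frac{v_{is}^2}{k_s^2},\qquad\bar E_t:=\frac1n\sum_iE_{it}. \tag{11}$$

The second term in $\xi_{it}$ is needed because (10) controls only an average over the sub-functions.

By (8) and (10), $0\le E_{it}\le G^2/(4k_t)$ and $\bar E_t\le\kappa/k_t$. We have $\sum_i\xi_{it}=0$ and $|\xi_{it}|\le G^2/k_t$. Using $k_{s+1}\ge k_s/2$,

$$\Big|\Delta\xi_{is}-\frac{v_{is}}{k_s}\Big|\le\frac{G^2}{4k_sk_{s+1}}+\frac{G^2}{8k_s^2}\le\frac{G^2}{k_s^2}.$$

Since $k_s\ge G^2$, it follows that $(\Delta\xi_{is})^2\le v_{is}^2/k_s^2+2G^3/k_s^3$. Sum over $s<t$. Fewer than $G$ of the terms $v_{is}^2/k_s^2$ are absent from $E_{it}$, so

$$Q_{it}\le E_{it}+\frac{3G^3}{k_t^2}\le\frac{4G^2}{k_t}.$$

This proves (6). If $t\le T$ and $i\in S_t$, then $\psi_{it}=0$, and

$$Q_{it}+2\xi_{it}\le-\frac{2\kappa}{k_t}+\bar E_t+\frac{3G^3}{k_t^2}\le-\frac\kappa{k_t}+\frac{3G^3}{k_t^2}.$$

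This proves (7).

It remains to check the information condition of Proposition 2. Let $t\le T$, $i\in S_t$ and $s\le t$. An interval containing $s$ either contains $t$, in which case $i\notin A_I$, or ends before $t$. So $\psi_{is}$ is determined by $S_1,\dots,S_t$. The numbers $E_{js}$, for all $j$, involve only intervals ending by $s-1$. Hence $\xi_{is}$ is determined as well.

Proposition 2 and Lemma 1 now give

$$W\le T-\kappa\sum_{j=1}^T\frac1{j+4C_0G^2}+4G^2+C_0.$$

The sum is at least $\ln(1+T/G^2)-\ln(5C_0)$, and $C_0$ is absolute. $\square$

*Proof of Theorem 1.* Round robin is one of the allowed rules, so Propositions 3 and 4 give (9) in both cases. If $b$ divides $n$, summing (2) gives $\kappa=(G^2-1)/12$. In that case, merge the sub-functions into $G$ groups of size $b$ and apply Proposition 3 with one group per iteration. This uses a single trial point per iteration, with the same $G$ and $\kappa$. $\square$

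The function $T\mapsto T-\kappa\ln(1+T/G^2)$ has slope at least $3/4$. Hence any worst-case accuracy that an adaptive rule reaches in $T$ iterations is reached by round robin in $T+O(G^2)$ iterations.

## 6 Periodic skipping patterns

We now allow arbitrary bounds $L_i$. The sets $S_1,\dots,S_T$ are the first terms of a fixed sequence of period $q$, called the *pattern*. We assume that its sets are nonempty and cover all indices. We write $\operatorname{av}$ for the average over one period. In this section, constants may depend on the pattern and on $\pi$.

An *allocation* is a periodic array $\lambda_{it}\ge0$ that vanishes for $i\notin S_t$ and satisfies $\operatorname{av}\lambda_{it}=1$ for every $i$. Its *loads* are $m_t=\sum_i\pi_i\lambda_{it}$. Let

$$\sigma:=\min\ \operatorname{av}m_t^2\ \ge1,$$

where the minimum is over allocations. This is a minimum-norm problem over a polymatroid base [14]. Its optimal loads are unique by strict convexity, and from now on $m_t$ denotes them.

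Put $\mu_i:=\min\{m_t:i\in S_t\}$, and call $(i,t)$ *tight* if $i\in S_t$ and $m_t=\mu_i$. An optimal allocation is supported on tight pairs, since otherwise some mass could be moved to a smaller load. It follows that all $\mu_i$ and $m_t$ are positive, and that $\sigma=\sum_i\pi_i\mu_i$.

The second constant of the pattern is the least weighted mean square of the leads:

$$\kappa_S:=\min\Big\{\operatorname{av}\sum_i\frac{\pi_im_t^2}{\mu_i}d_{it}^2\ :\ d_{it}-d_{i,t-1}=\lambda_{it}-\tau_t,\quad\sum_i\pi_i\lambda_{it}=m_t\Big\}. \tag{12}$$

Here $\lambda,\tau,d$ are $q$-periodic, and $\lambda\ge0$ is supported on tight pairs. An optimal allocation with $\tau=1$ gives a feasible point, so this convex quadratic program has a solution. Averaging its constraints gives $\operatorname{av}\lambda_{it}=\operatorname{av}\tau_t=\operatorname{av}m_t=1$.

**Theorem 2.** *For every such pattern and all positive Lipschitz bounds,*

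$$W=\frac T\sigma-\frac{\kappa_S}{\sigma^2}\ln T+O(1).$$

*Moreover, $\kappa_S>0$ whenever the pattern skips some evaluation.*

*Proof.* Let $(\lambda^*,\tau^*,d^*)$ solve (12). If $\kappa_S=0$, then $d^*=0$, so $\lambda^*_{it}=\tau^*_t=m_t>0$ for all $i,t$. Nothing is then skipped, which proves the last assertion.

We use two estimates for a fixed periodic sequence $c_t$, both obtained by grouping terms into periods:

$$\sum_{t=1}^{T}\frac{c_t}{T-t+a}=(\operatorname{av}c)\ln T+O(1),\qquad\sum_{j\ge1}\frac{c_{t-j}}{(k+j)^2}=\frac{\operatorname{av}c}k+O(k^{-2}). \tag{13}$$

The first holds for fixed $a>0$, and the second uniformly for $k\ge1$.

*The method.* Assume $T\ge q$. Let $B=1+\max|d^*_{it}|$, and let $C\ge\max\{8B^2,\,2q\max_i\mu_i\}$ be a constant. We define weights in three stages.

- In the first period, choose one evaluation $t$ of each $i$, and set $\lambda_{it}=B+d^*_{iq}$ and $\gamma_{it}=C$. Set $\tau_q=B$. All other weights of this period are zero, so $d_{iq}=d^*_{iq}$.
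- For $q<t\le T$, use $\lambda^*_{it}$ and $\tau^*_t$, with
$$\gamma_{it}=\frac{m_t\lambda^*_{it}}{1-\beta_t},\qquad\beta_t=\sum_i\frac{\pi_i(d^*_{it})^2}{\mu_i(T-t)+C/2}\le\frac14.$$
- At the end, set $\tau_M=B$, $\lambda_{iM}=B-d^*_{iT}$ and $\gamma_{iM}=C$.

For $t\le q$ and for $t=M$, the left side of (4) is at most $8B^2/C\le1$. For the other $t$, tightness gives

$$\Gamma_{it}\ge C+\mu_i\sum_{t<s\le T}\lambda^*_{is}\ge C+\mu_i(T-t-q)\ge\mu_i(T-t)+C/2.$$

The left side of (4) is then at most $(1-\beta_t)+\beta_t$, so the weights are admissible. We have $\Lambda=T+O(1)$ and, by (13),

$$\Gamma=\sum_{q<t\le T}\frac{m_t^2}{1-\beta_t}+O(1)=\sigma T+\kappa_S\ln T+O(1).$$

The bound $W\ge\Lambda^2/\Gamma$ proves one inequality.

*The difficult instance.* The constraints of (12) are linear, so there are periodic multipliers $2\pi_i\theta_{it}$ and $\zeta_t$ such that

$$\frac{m_t^2d^*_{it}}{\mu_i}=-\Delta\theta_{it},\qquad\sum_i\pi_i\theta_{it}=0,\qquad2\theta_{it}\ge\zeta_t\ \text{ on tight pairs}.$$

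The last relation is an equality when $\lambda^*_{it}>0$. Summation by parts gives

$$\operatorname{av}(\zeta_tm_t)=2\operatorname{av}\sum_i\pi_i\theta_{it}(d^*_{it}-d^*_{i,t-1})=-2\operatorname{av}\sum_i\pi_id^*_{it}\Delta\theta_{it}=2\kappa_S.$$

Let $\rho_i=\operatorname{av}[(\Delta\theta_{it})^2/m_t^2]$, so that $\sum_i\pi_i\mu_i\rho_i=\kappa_S$. Define

$$\phi_{it}=\tfrac12(\kappa_S-\mu_i\rho_i)-\theta_{it},\qquad\nu_t=m_t(\kappa_S-\zeta_t).$$

Then $\sum_i\pi_i\phi_{it}=0$ and $\operatorname{av}\nu_t=-\kappa_S$. On tight pairs,

$$\mu_i^2\rho_i+2\mu_i\phi_{it}=m_t(\kappa_S-2\theta_{it})\le\nu_t.$$

In Lemma 1, take $\xi_{it}=\phi_{it}/k_t$. Since $\Delta\xi_{is}=-\Delta\theta_{is}/k_s+O(k_s^{-2})$, estimate (13) yields

$$Q_{it}\le\rho_i/k_t+O(k_t^{-2}),$$

with a constant independent of $H$ and $T$. Conditions (6) and (7) therefore hold for a sufficiently large fixed $H$. The sets $S_t$ are prescribed, so the information condition of Proposition 2 is automatic. Using (13) once more,

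$$\sigma^2W\le\sum_{t\le T}\big(m_t^2+\nu_t/k_t\big)+O(1)=\sigma T-\kappa_S\ln T+O(1).\qquad\square$$

A pattern thus loses a fixed fraction of its iterations exactly when its loads cannot be equalized. If they can, then $\sigma=1$ and the whole loss is $\kappa_S\ln T+O(1)$.

## 7 Application to the schemes of energy planning

### 7.1 One price vector for all units

**Corollary 1.** *Suppose that a pattern as in Section 6 skips some evaluation, and that each iteration must use one common trial point. Then*

$$W=T/\sigma-\Theta(\ln T)\qquad\text{as }T\to\infty.$$

*If $\sigma=1$, the loss lies between $\kappa_S\ln T-O(1)$ and $\frac{q^2-1}{12}\ln T+O(1)$.*

*Proof.* Restricting the method cannot increase $W$, so Theorem 2 gives the upper bound on $W$.

For the lower bound, take an optimal allocation and define $F^s=q^{-1}\sum_i\lambda_{is}f^i$, for $s=1,\dots,q$. These functions are convex, have Lipschitz bounds $Lm_s/q$, and sum to $f$. An iteration $t\equiv s\pmod q$ with a common trial point evaluates $F^s$. The cyclic pattern for $F^1,\dots,F^q$ has loads $m_s$, hence the same $\sigma$, and Theorem 2 applies to it. If $\sigma=1$, the new Lipschitz bounds are equal, and Theorem 1 gives the coefficient $(q^2-1)/12$. $\square$

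### 7.2 Two examples

*Three groups, one of them skipped.* Consider the three nuclear groups of [1] on their own, and suppose they have equal Lipschitz bounds. Theorem 1 with $n=3$ and $b=2$ gives a loss of

$$\tfrac16\ln T+O(1)$$

iterations when the skipped group rotates. No adaptive choice of that group improves on this by more than a bounded number of iterations. If the two evaluated groups must receive the same prices, Corollary 1 places the loss of the rotation between $\frac16\ln T-O(1)$ and $\frac23\ln T+O(1)$.

*One easy and one hard sub-function.* Evaluate $f^1$ at every iteration and $f^2$ at every $q$-th one, where $(q-1)L_2\le L_1$. The weight $\lambda_{2t}$ equals $q$ once per period and is zero otherwise. The choice $\lambda_{1t}=(1-\pi_2\lambda_{2t})/\pi_1\ge0$ equalizes the loads, so $\sigma=1$.

Minimizing (12) over the common clock leaves $\pi_1\pi_2\operatorname{av}(d_{2t}-d_{1t})^2$. The difference $d_{2t}-d_{1t}$ has increments $(\lambda_{2t}-1)/\pi_1$, so it runs through $q$ values spaced by $1/\pi_1$. Centering these values gives

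$$W=T-\frac{q^2-1}{12}\,\frac{L_2}{L_1}\,\ln T+O(1).$$

### 7.3 Where to place the full iterations

The runs of [1] begin with a phase of full evaluation. We compare this with a full phase at the end.

**Proposition 5.** *In the setting of Section 5, allow full evaluation during the first $J$ and the last $K$ iterations, where $J+K\le T$. Then, with an absolute constant,*

$$W=T-\kappa\ln\frac{T-J+G^2}{K+G^2}+O(G^2).$$

*Proof.* Put $t_1=T-K+1$, and call $J<t<t_1$ the middle iterations.

For the lower bound on $W$, suppose first that there are fewer than $G$ middle iterations. Ignoring them gives $W\ge T-G$, which suffices. Otherwise, take $\lambda_{it}=\gamma_{it}=\tau_t=1$ for $t\le J$ and for $t>t_1$. Start the construction of Proposition 3 at iteration $J+1$, keeping the factor $1+\kappa/(T-t+G^2)$, and place its terminal weights at $t_1$. The leads vanish outside the middle iterations, and $\Gamma_{it}\ge T-t+2G^2$ still holds inside them. Hence (4) holds as before. We obtain $\Lambda=T+G$ and

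$$\Gamma\le T+17G+3G^2+\kappa\sum_{j=K}^{T-J}\frac1{j+G^2},$$

and conclude by Proposition 1.

For the upper bound, repeat the proof of Proposition 4 with $H=7G^2$. Define the sets $A_I$ from the middle iterations only, and start the sums $E_{it}$ at $s=J+1$. Take $\xi_{it}=0$ for $t\le J$, use (11) for $J<t\le t_1$, and keep $\xi_{it}$ constant afterwards. The jump at $J$ adds at most $G^4/k_t^2$ to $Q_{it}$, so $Q_{it}\le5G^2/k_t$. Conditions (6) and (7) then hold with

$$\nu_t=0\quad(t\le J),\qquad\nu_t=-\kappa\quad(J<t<t_1),\qquad\nu_t=7G^2k_t/k_{t_1}\quad(t\ge t_1).$$

The information condition is preserved, since all the middle sets are known at time $t_1$. The last phase contributes at most $7G^2K/k_{t_1}\le7G^2$ to $\sum_t\nu_t/k_t$. The middle phase contributes the stated logarithmic term, up to $O(G^2)$. $\square$

Suppose that full evaluation is affordable in $\lfloor\theta T\rfloor$ iterations, for a fixed $\theta\in(0,1)$. Placed at the beginning, these iterations leave a loss of $\kappa\ln T+O(1)$. Placed at the end, they make the loss bounded in $T$.

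## Concluding Remarks

For deterministic methods in high dimension with equal Lipschitz bounds, we determined the cost of evaluating only $b$ of $n$ sub-functions, up to $O(n^2/b^2)$ iterations. The cost is logarithmic in the horizon, and round robin is optimal to that precision among all selection rules. For periodic patterns and arbitrary bounds, two quadratic programs on a single period give the linear and logarithmic terms. These are worst-case statements, and they do not exclude larger gains from adaptive selection on particular problems.

Two constants remain undetermined. One is the logarithmic coefficient with a common trial point when $b$ does not divide $n$. The other is the best coefficient over adaptive rules when the Lipschitz bounds are unequal.
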